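\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sparse Updates Cost MiG Its Optimal Rate,\\ and One Proximal Step per Epoch Restores It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated variance reduced method MiG has a lock-free sparse variant that works well in experiments. Its accelerated guarantee, however, holds only when the data are hardly sparse. We show that the algorithm is at fault, and not merely its analysis. For every epoch length proportional to $n$, there are smooth strongly convex sums on which Sparse MiG, with a single thread, multiplies its expected error by a power of $\kappa/n$ and needs $\Omega(\sqrt{\kappa n}\log(\kappa/n))$ oracle calls to halve it. We then identify what a sparse step does control: a Moreau envelope whose width in each coordinate is proportional to the waiting time of that coordinate. One proximal step on the snapshot turns this control into control of the objective. The resulting method is sparse and lock-free, accepts non-smooth separable regularizers, and attains the accelerated oracle complexity for every sparsity pattern, without restarts.
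\end{abstract}

\section{Introduction}

We study the composite finite-sum problem
\begin{equation}\label{prob}
\min_x\ F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each smooth convex $f_i$ depends on few coordinates and the convex function $g$ is separable. Examples include LASSO, elastic-net logistic regression and box-constrained regression on sparse data.

For condition number $\kappa$, SVRG~\cite{svrg} and SAGA~\cite{saga} use $\cO((n+\kappa)\log(1/\epsilon))$ component gradients. Katyusha~\cite{katyusha} lowers this to $\cO((n+\sqrt{\kappa n})\log(1/\epsilon))$, and the factor $\sqrt{\kappa n}$ cannot be improved~\cite{ws}. Lock-free implementations rely on the sparse estimator of Mania et al.~\cite{mania}, which applies the snapshot gradient only on the sampled support and rescales it by inverse probabilities. This estimator underlies KroMagnon, ASAGA~\cite{leblond} and ProxASAGA~\cite{proxasaga}, none of which is accelerated.

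Zhou, Shang and Cheng~\cite{mig} introduced MiG in order to bring acceleration to this setting. The sparse variant in their experiments (Option~II) forms its snapshot from a ``fake average'' of the iterates. For large $\kappa$, their accelerated bound requires the largest inverse probability $D_m$ to be close to one, and they asked for a variance bound free of $D_m$. Zhou, So and Cheng~\cite{zsc} isolated the troublesome term and designed a different method, AS-Acc-SVRG, that cancels it. That method requires $g=0$ and periodic restarts, and its authors left both restrictions open.

Neither work decides whether Sparse MiG itself is slower. An error term that is too large in one step may still be harmless over a whole run, and the experiments in~\cite{mig} suggest as much. We therefore ask:

\medskip\noindent
\textbf{Does the sparse inner loop of MiG make accelerated progress on the objective, and if not, on what?}
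\medskip

Our answer has three parts.
\begin{itemize}
\item \textbf{The loss is real.} With any constants in its parameter setting, Sparse MiG can multiply its expected error by $\Omega((\kappa/n)^{1/18})$, and it misses the optimal complexity by at least a factor $\log(\kappa/n)$. So no variance bound, even one amortized over epochs, can give it the guarantee of dense MiG.
\item \textbf{The progress is on an envelope.} Each sparse step satisfies the inequality needed for acceleration, with no factor $D_m$, once the separable part of the objective is replaced by a Moreau envelope.
\item \textbf{One step repairs it.} A proximal step on the snapshot, which uses no new gradient, undoes the envelope. The resulting method, EMiG, removes both restrictions of~\cite{zsc}. To our knowledge it is the first sparse lock-free method with complexity $\cO((n+\sqrt{\kappa n})\log(1/\epsilon))$ for composite problems. It also has an $\cO(1/T^2)$ rate without strong convexity.
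\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[h]
\centering
\caption{Sparse lock-free methods for strongly convex problems. Here $\tau\le n$ bounds the overlap and $\Delta$ is the largest coordinate frequency. Upper bounds omit $\log(1/\epsilon)$. The lower bound is for halving the error.}
\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Algorithm & Complexity & Non-smooth $g$ & Restarts\\
\midrule
ProxASAGA~\cite{proxasaga} & $\cO(n+\kappa)$ for $\tau\lesssim1/\sqrt\Delta$ & yes & no\\
AS-Acc-SVRG~\cite{zsc} & $\cO\big(n+(\kappa n(1+\sqrt\Delta\,\tau))^{1/2}\big)$ & no & yes\\
Sparse MiG (Theorem~\ref{thm:neg}) & $\Omega(\sqrt{\kappa n}\log(\kappa/n))$ for $\tau=0$ & no & no\\
EMiG (Theorem~\ref{thm:sc}) & $\cO\big(n+(\kappa n(1+\Delta\tau))^{1/2}\big)$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations}

We write $[x]_k$ for coordinate $k$ of $x$. A coordinate may be a block, as in group LASSO, and then $|\cdot|$ is its Euclidean norm. The function $f_i$ depends only on the coordinates in its support $T_i$, and $P_i$ projects onto them. Let $p_k>0$ be the fraction of supports containing $k$, and put
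\[
D=\operatorname{diag}(1/p_k),\qquad D_i=P_iD,\qquad D_m=\max_k1/p_k\le n,\qquad \Delta=\max_kp_k .
\]
We write $\norm{v}_Q^2=\ip{v}{Qv}$ and $\prox_{\psi}(x)=\arg\min_z\{\psi(z)+\frac12|z-x|^2\}$. We assume that Problem~\eqref{prob} has a solution $x^*$ and that $F(x_0)<\infty$. The error of a point is $\gap(x)=F(x)-F(x^*)$. Oracle complexity counts the component gradients used to reach expected error $\epsilon\le\gap(x_0)/2$.

\begin{assumption}[Sparse Composite Problem]\label{as:prob}
Each $f_i$ is convex with an $L$-Lipschitz gradient. Moreover $g(x)=\sum_kg_k([x]_k)$, where each $g_k$ is closed, proper and $\sigma$-strongly convex for some $\sigma\ge0$.
\end{assumption}

Whenever $g$ or $F$ is $\sigma$-strongly convex with $\sigma>0$, we put $\kappa=L/\sigma$.

\section{A Lower Bound for Sparse MiG}\label{sec:neg}

Let $g=0$. Serial Sparse MiG with Option~II~\cite[Algorithm~3]{mig} has a learning rate $\eta$, a coupling parameter $\theta$ and an epoch length $m$. It coincides with the asynchronous variant run on one thread. In terms of the coupled point $y=\theta x+(1-\theta)\tx_{s-1}$, it starts from $y^1_0=\tx_0=x_0$ and iterates
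\begin{equation}\label{smig}
\begin{gathered}
y^s_j=y^s_{j-1}-\eta\theta\big(\nabla f_{i_j}(y^s_{j-1})-\nabla f_{i_j}(\tx_{s-1})+D_{i_j}\nabla f(\tx_{s-1})\big),\qquad j=1,\dots,m,\\
\tx_s=\frac1m\sum_{j=1}^my^s_j,\qquad y^{s+1}_0=y^s_m+(1-\theta)(\tx_s-\tx_{s-1}),
\end{gathered}
\end{equation}
with independent uniform samples $i_j$. We consider all settings of the form
\begin{equation}\label{params}
m=\lceil\beta n\rceil,\qquad \eta\theta L=\alpha,\qquad \eta m\sigma=\alpha'\theta
\end{equation}
with constants $\alpha,\alpha',\beta>0$, so that $\theta=\Theta(\sqrt{n/\kappa})$. The setting of~\cite{mig} for ill-conditioned problems is $\alpha=1/3$ and $\alpha'=1$. With that setting and the dense estimator, the analysis in~\cite{mig} gives $\E\gap(\tx_s)\le2\gap(x_0)$ for every $s$. The sparse estimator behaves differently. (All proofs are in the Supplementary Material.)

\begin{theorem}[Sparse MiG, Option II]\label{thm:neg}
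Fix $\alpha,\alpha',\beta,T>0$. There is $c>0$ with the following property. For every sufficiently small $\theta$ and every even $n\ge n_0(\theta)$, there are convex $L$-smooth functions $f_1,\dots,f_n$ with $\sigma$-strongly convex average, and a point $x_0\ne x^*$, such that \eqref{smig} with the setting \eqref{params} satisfies
\begin{enumerate}
\item[(i)] $\E\gap(\tx_s)\ge c\,\theta^{-1/9}\gap(x_0)$ for $s=\lceil1/\theta\rceil$;
\item[(ii)] $\E\gap(\tx_s)\ge\frac35\gap(x_0)$ for every $s\le c\,\theta^{-1}\log(1/\theta)$;
\item[(iii)] $\E\gap\big(\frac1{S}\sum_{s=1}^{S}\tx_s\big)\ge c\,\theta^{-1/9}\gap(x_0)$ for $S=\lceil T/\theta\rceil$.
\end{enumerate}
In particular, \eqref{smig} needs $\Omega(\sqrt{\kappa n}\log(\kappa/n))$ oracle calls to halve its expected error.
\end{theorem}

Part (iii) concerns the restart point of~\cite[Theorem~4]{mig}. It shows that the contraction per restart proved there fails without the restriction on $D_m$. The construction rests on three observations.
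\begin{itemize}
\item \emph{Noise.} In units where $\eta\theta m=1$, the sparse estimator adds variance of order $\norm{\nabla f}^2$ to the momentum in each epoch, if the gradient lies on coordinates with $p_k=\Theta(1/n)$.
\item \emph{Damping.} Ordinarily a large gradient also makes MiG lose energy, which limits the total noise. We defeat this with a spiral trajectory in a smoothed polygonal bowl, where each snapshot lands almost on the next face. The sum of squared gradients then far exceeds the initial error.
\item \emph{Storage.} Many sparse coordinates are pulled along the spiral. Their noise averages out in the directions that steer the spiral and accumulates in directions of low curvature.
\end{itemize}

\subsection{Comparison with Related Results}

Zhou, So and Cheng~\cite{zsc} observed that the one-step variance bound depends on $D$, and found experimentally that their own method slows down without its correction. Theorem~\ref{thm:neg} is instead a lower bound on the iterates of MiG. Placing iterates at angles given by roots of unity, and interpolating a convex function through them, is borrowed from the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut~\cite{gtd}. Dense MiG cannot cycle, so our trajectory decays and the damage comes from the sparse noise.

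\section{A Sparse and Asynchronous Proximal Variant}\label{sec:pos}

Algorithm~\ref{alg} presents EMiG (envelope MiG). It takes an upper bound $\tau$ on the overlap between iterations, with $\tau=0$ in the serial case. In each epoch it uses
\begin{equation}\label{coef}
\lambda_k=1+5p_k\tau,\quad q_k=\frac{\eta\lambda_k}{p_k},\quad
\omega=\frac1{1-\eta\sigma/2},\quad \Omega_m=\sum_{j=1}^m\omega^j,\quad a_j=\frac{\omega^j}{\Omega_m},\quad W_j=\sum_{l=j+1}^ma_l .
\end{equation}

\begin{algorithm}[h]
\caption{EMiG}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, epoch length $m$, overlap bound $\tau$, and $\eta,\theta$ for each epoch.
\STATE $x=\tx_0=x_0$;
\FOR{$s=1,\dots,S$}
\STATE $\mu=\nabla f(\tx_{s-1})$; \ $\bar x=x$;
\FOR{$j=1,\dots,m$, in parallel}
\STATE Sample $i_j$ uniformly; let $\hat x$ be an inconsistent read of $x$ on $T_{i_j}$;
\STATE $\tilde\nabla=\nabla f_{i_j}(\theta\hat x+(1-\theta)\tx_{s-1})-\nabla f_{i_j}(\tx_{s-1})+D_{i_j}\mu$;
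\FOR{$k\in T_{i_j}$}
\STATE $[z]_k=\prox_{q_kg_k}([\hat x]_k-\eta\lambda_k[\tilde\nabla]_k)$; \ $[u]_k=([z]_k-[\hat x]_k)/\lambda_k$;\label{l:prox}
\STATE Atomically add $[u]_k$ to $[x]_k$ and $W_j[u]_k$ to $[\bar x]_k$;
\ENDFOR
\ENDFOR
\STATE $\bar y=\theta\bar x+(1-\theta)\tx_{s-1}$;
\STATE $[\tx_s]_k=\prox_{2\theta q_kg_k}([\bar y]_k-2\theta q_k[\mu]_k)$ for every $k$;\label{l:snap}
\ENDFOR
\STATE \textbf{return} $\tx_S$.
\end{algorithmic}
\end{algorithm}

We explain the design in three remarks.
\begin{itemize}
\item \emph{The envelope.} Within an epoch, the separable part of the objective is $r(x)=g(x)+\ip{\mu}{x}$. Lemma~\ref{lem:env} shows that a sparse step controls its Moreau envelope
\begin{equation}\label{envelope}
M(x)=\min_z\Big\{r(z)+\sum_k\frac{|[z-x]_k|^2}{4q_k}\Big\},\qquad q_k=\eta\Big(\frac1{p_k}+5\tau\Big).
\end{equation}
For $g=0$ and $\tau=0$ we have $r-M=\eta\norm{\mu}_D^2$, which is the sparse noise exploited in Theorem~\ref{thm:neg}.
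\item \emph{The snapshot step.} Line~\ref{l:snap} produces a feasible point whose objective value is controlled by the envelope. It reuses $\mu$ and visits each coordinate once per epoch. The inner loop touches only $T_{i_j}$.
\item \emph{The fake average.} Since $M$ is finite everywhere, neither $x$ nor $\bar x$ has to stay in the domain of $g$. Plain atomic additions therefore suffice, even with constraints.
\end{itemize}

We use the perturbed iterate model~\cite{mania,leblond}. Within an epoch, let $x_0$ denote the initial content of $x$, let $u_j$ be the update with label $j$, and put $x_j=x_{j-1}+u_j$.

\begin{assumption}[Asynchrony]\label{as:async}
In each epoch there is a filtration $(\mathcal F_j)$, with $\mathcal F_0$ containing the earlier epochs, such that $i_j$ is uniform and independent of $\mathcal F_{j-1}$, and $i_j,\hat x_j$ are $\mathcal F_j$-measurable. The reads satisfy
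\[
\hat x_j=x_{j-1}-\sum_{l=\max\{1,j-\tau\}}^{j-1}J_{j,l}\,u_l
\]
for some diagonal $0/1$ matrices $J_{j,l}$. All writes finish before the epoch ends.
\end{assumption}

This is the usual ``after read'' model, except that the missing writes may depend on the current sample $i_j$. Put $L_\tau=18(1+5\Delta\tau)L$.

\subsection{EMiG for Strongly Convex Objectives}

\begin{theorem}[Strongly Convex]\label{thm:sc}
Let Assumptions~\ref{as:prob} and~\ref{as:async} hold with $\sigma>0$. Choose
\[
m=n+5\tau,\qquad \theta=\min\Big\{\frac12,\sqrt{\frac{2\sigma m}{L_\tau}}\Big\},\qquad \eta=\frac{\theta}{2\sigma m}.
\]
Then $\E\gap(\tx_S)\le4(1+\theta/4)^{-S}\gap(x_0)$ for every $S$. For $\tau\le n$, the oracle complexity is
\[
\cO\Big(\big(n+\sqrt{\kappa n(1+\Delta\tau)}\big)\log\frac{\gap(x_0)}{\epsilon}\Big).
\]
\end{theorem}

For $\tau=O(1/\Delta)$ this is the complexity of dense serial MiG, whatever the value of $D_m$.

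\subsubsection{Comparison Between EMiG and Related Methods}

Line~\ref{l:prox} is the sparse proximal update of ProxASAGA~\cite{proxasaga}, with a relaxation of the kind used in ARock~\cite{arock}. The coupling, the geometric weights and the fake average come from~\cite{mig}. For $g=0$ and $\tau=0$, line~\ref{l:snap} subtracts a multiple of $D\mu$. It is then a close relative of the sparse variance correction of~\cite{zsc}, which subtracts such a term from every coupled point. The envelope inequality is what carries this idea to non-smooth $g$. Our passage from an envelope to a feasible point resembles the use of the forward--backward envelope in~\cite{fbe}.

Generic acceleration of a lock-free solver by Catalyst~\cite{catalyst} costs extra logarithmic factors. The accelerated asynchronous methods of~\cite{fang} assume consistent reads and do not exploit sparsity. The quantity $\Delta\tau$, in place of $\sqrt\Delta\,\tau$, appears for asynchronous SGD in~\cite{stich}.

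\subsection{EMiG for Non-strongly Convex Objectives}

Run Algorithm~\ref{alg} with $\omega=1$ and $m=n\ge2$. Given $A_0>0$, use in epoch $s$
\begin{equation}\label{sched}
\eta_s=\min\Big\{\frac{A_{s-1}}{m},\sqrt{\frac{A_{s-1}}{mL_\tau}}\Big\},\qquad A_s=A_{s-1}+m\eta_s,\qquad\theta_s=\frac{m\eta_s}{A_s}.
\end{equation}

\begin{theorem}[Non-strongly Convex]\label{thm:nsc}
Under Assumptions~\ref{as:prob} and~\ref{as:async},
\[
A_S\,\E\gap(\tx_S)\le A_0\gap(x_0)+\tfrac12\norm{x_0-x^*}^2 .
\]
With $A_0=1/L_\tau$ and $C_0=\gap(x_0)+\frac{L_\tau}2\norm{x_0-x^*}^2$, the oracle complexity is
$\cO\big(n\log\min\{n,C_0/\epsilon\}+\sqrt{nC_0/\epsilon}\big)$.
\end{theorem}

For $\tau=O(1/\Delta)$ this matches the dense serial method Varag~\cite{varag}.

\subsection{Extensions}

Strong convexity may also come from $f$, as it does in Theorem~\ref{thm:neg}.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:prob} and~\ref{as:async} hold with $g$ merely convex, and let $F$ be $\sigma$-strongly convex. With the schedule \eqref{sched} and $A_0=1/\sigma$, EMiG reaches $\E\gap(\tx_S)\le\gap(x_0)/4$ within $\cO(n+\sqrt{\kappa n(1+\Delta\tau)})$ oracle calls.
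\end{corollary}

On the instances of Theorem~\ref{thm:neg}, EMiG therefore halves the error in $\cO(\sqrt{\kappa n})$ calls, and Sparse MiG does not.

\section{Conclusion}

The sparse estimator can raise the error of MiG by a polynomial factor, and it costs at least a logarithmic factor in oracle complexity. The inner loop still makes accelerated progress on an envelope, which yields an accelerated sparse lock-free method for composite problems. Our lower bound takes $n$ large in terms of $\kappa/n$. It does not decide whether the loss in complexity can exceed a logarithm. We have not optimized constants, and we report no experiments.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\noindent\textbf{Notations.} In Lemma~\ref{lem:flat} and Appendix~\ref{app:neg} we scale the objective so that $\eta\theta m=1$. Then \eqref{params} reads $L=\alpha m$ and $\sigma=\alpha'\theta^2$. We identify $\R^2$ with $\C$. Unless stated otherwise, $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$, with constants depending only on $\alpha,\alpha',\beta,T$. The \emph{limit scheme} for a function $U$ is the noiseless version of \eqref{smig} with $m=\infty$:
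\begin{equation}\label{limit}
\begin{gathered}
\dot y^s(t)=-\nabla U(y^s(t))\quad(0\le t\le1),\qquad X_s=\int_0^1y^s(t)\,dt,\\
y^1(0)=X_0,\qquad y^{s+1}(0)=y^s(1)+(1-\theta)(X_s-X_{s-1}).
\end{gathered}
\end{equation}
Auxiliary symbols are local to each appendix.

\section{Useful Lemmas}

\begin{lemma}[Low Curvature]\label{lem:flat}
Fix $\nu>0$. Apply \eqref{limit}, or \eqref{smig} with exact gradients, to $\frac12\nu\theta^2y^2$. Let $X$ be the current snapshot and $v=y-X$. Within an epoch, $v$ changes by $O(\theta)(|\theta X|+|v|)$. From the start of an epoch, $s$ epochs multiply $(\theta X,v)^\top$ by
\[
e^{\theta s\mathsf A}+O(\theta e^{C\theta s}),\qquad \mathsf A=\begin{pmatrix}0&1\\-\nu&-1\end{pmatrix}.
\]
The constants depend only on $\nu$.
\end{lemma}
\begin{proof}
During an epoch, $y=X+v$ is multiplied by a factor that decreases from $1$ to $1-\nu\theta^2+O(\theta^4)$. This gives the first claim. Let $\bar v$ and $v_{\rm end}$ be the mean and the last value of $v$. The next epoch starts with $X^+=X+\bar v$ and $v^+=v_{\rm end}-\theta\bar v$. So one epoch acts by $I+\theta\mathsf A+O(\theta^2)=e^{\theta\mathsf A}+O(\theta^2)$. Taking the $s$th power proves the second claim.
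\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
Let Assumption~\ref{as:async} hold, let $\omega^m\le2$, and put $e_j=P_{i_j}(\hat x_j-x_{j-1})$ and $H=\eta\operatorname{diag}(\lambda_k)$. Then
\[
\sum_{j=1}^ma_j\E\norm{e_j}^2_{H^{-1}}\le\frac{4\tau}{\eta}\sum_{j=1}^ma_j\E\norm{u_j}^2_{D^{-1}} .
\]
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. Fix $j$ and $k$, and let $l$ range over the at most $\tau$ labels in Assumption~\ref{as:async}. Put $t_l=|[u_l]_k|$, $\Sigma=\sum_lt_l$ and $\Sigma_l=\sum_{l'<l}t_{l'}$, and let $I_l$ indicate that $k\in T_{i_l}$. Since $t_l=I_lt_l$,
\[
\Sigma^2=\sum_l(t_l^2+2t_lI_l\Sigma_l)\le(1+2p_k\tau)\sum_lt_l^2+\frac1{2p_k\tau}\sum_lI_l\Sigma_l^2 .
\]
The variable $\Sigma_l$ is $\mathcal F_{l-1}$-measurable, so $\E[I_l\Sigma_l^2]=p_k\E\Sigma_l^2\le p_k\E\Sigma^2$. Hence $\E\Sigma^2\le2\lambda_k\sum_l\E t_l^2$. Also $|[e_j]_k|\le I_j\Sigma$, and $I_j$ is independent of $\Sigma$. Therefore
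\[
\frac{\E|[e_j]_k|^2}{\eta\lambda_k}\le\frac{2p_k}{\eta}\sum_l\E t_l^2 .
\]
Multiply by $a_j\le2a_l$ and sum over $j$ and $k$. Each $l$ occurs for at most $\tau$ values of $j$.
\end{proof}

\section{Proofs for Section~\ref{sec:neg}}\label{app:neg}

Fix a constant $\nu>0$, to be chosen later, and put
\[
\varsigma=\nu\theta^2,\quad J=\lceil\theta^{-1/3}\rceil,\quad h=\frac{2\pi}J,\quad K=h^{3/2},\quad\varepsilon=h^{1/3},\quad S_0=\Big\lceil\frac1{\varepsilon h^2}\Big\rceil .
\]
Then $\theta=\Theta(h^3)$, $\varepsilon=\Theta(\theta^{1/9})$, $\theta S_0=\Theta(\theta^{2/9})$ and $h^{3/2}=o(\varepsilon h)$.

\subsection{A Spiral with Little Damping}

\begin{lemma}\label{lem:spiral}
For small $\theta$ there are a convex function $V\ge0$ on $\R\times\C^2$ with $O(1)$-Lipschitz gradient and a point $X_0\in\R\times\C^3$ with the following property. Write $b=(b_0,b_1,b_2,b_3)$ and
\[
U(b)=V(b_0,b_1,b_2)+\frac K2|b_3-b_2|^2+\frac\varsigma2\norm{b}^2 .
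\]
Then $U(X_0)=O(1)$. For $1\le s\le S_0$, the scheme \eqref{limit} has $\norm{y^s(t)}=O(S_0)$, and its snapshot $X_s$ satisfies $K|b_3-b_2|\ge h/9$.
\end{lemma}

\begin{proof}
Let $\xi=\exp(\ii h-\varepsilon h^2)$ and $Z_s=\xi^s/h$. We use the modes
\[
d_0=b_1+b_2+b_3,\qquad d_1=b_3-b_1,\qquad d_3=2b_2-b_1-b_3,
\]
for which $b_2-b_1=(d_1+d_3)/2$ and $b_3-b_2=(d_1-d_3)/2$.

\medskip\noindent\textbf{(I) Tracking a moving center.}
Suppose for now that $V=\frac K2|b_2-b_1-Z_s|^2$ during epoch $s$. Then
\[
\dot d_k=-kK(d_k-Z_s)-\varsigma d_k\qquad(k=1,3).
\]
Put $K_k=kK+\varsigma$, $Q_k=e^{-K_k}$ and $\bar Q_k=(1-Q_k)/K_k$. A solution and its snapshots are
\begin{equation}\label{ansatz}
d_k^s(t)=\frac{kK}{K_k}Z_s\big(1+c_ke^{-K_kt}\big),\qquad \bar d_k^s=\frac{kK}{K_k}Z_s\big(1+c_k\bar Q_k\big).
\end{equation}
It obeys the jump rule in \eqref{limit} when $\xi(1+c_k)=1+Q_kc_k+(1-\theta)(1-\xi^{-1})(1+\bar Q_kc_k)$. Solving for $c_k$ gives
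\[
c_k=\frac{-\Lambda}{(1-Q_k)Y_k},\qquad
\Lambda=\xi+\xi^{-1}-2+\theta(1-\xi^{-1}),\qquad
Y_k=1+\frac{1-\bar Q_k}{1-Q_k}(\xi-1)+\frac{\Lambda}{K_k}.
\]
Taylor expansion gives $-\Lambda=h^2(1+2\ii\varepsilon h+O(h^2))$ and $(1-\bar Q_k)/(1-Q_k)=\frac12+O(K)$. Thus $\operatorname{Re}Y_k=1+O(h^{1/2})$ and $\operatorname{Im}Y_k=h/2+O(h^{3/2})$. It follows that
\begin{equation}\label{ck}
|c_k|=(1+o(1))\frac{h^2}{kK},\qquad \arg c_k=-\Big(\frac12-2\varepsilon\Big)h+O(h^{3/2}).
\end{equation}
At snapshot $s\le S_0$ we have $|Z_s|\ge(e^{-1}-o(1))/h$, and therefore
\[
K|b_3-b_2|=\frac K2|\bar d^s_1-\bar d^s_3|=\Big(\frac13+o(1)\Big)h^2|Z_s|\ge\frac h9 .
\]
Along \eqref{ansatz} we can write $K(b_2-b_1-Z_s)=Z_sG(t)$, where $G(t)=\frac K2\sum_{k}c_k(1+O(K))+O(\varsigma)$ does not depend on $s$. Let $\rho=\frac K2(|c_1|+|c_3|)=(\frac23+o(1))h^2$. By \eqref{ck}, uniformly in $t\in[0,1]$,
\begin{equation}\label{force}
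\frac{G(t)}\rho-1=-\ii\Big(\frac12-2\varepsilon\Big)h+O(h^{3/2}).
\end{equation}

\medskip\noindent\textbf{(II) One convex function for all epochs.}
We claim that for all integers $s,r$ and all $t\in[0,1]$,
\begin{equation}\label{interp}
\frac\rho2|Z_{s+r}|^2\ge\frac\rho2|Z_s|^2+\ip{Z_sG(t)}{Z_{s+r}-Z_s}.
\end{equation}
With $\upsilon=\xi^r-1$, division by $\rho|Z_s|^2$ turns this into $\frac12|\upsilon|^2\ge\ip{G(t)/\rho-1}{\upsilon}$. The case $r=0$ is trivial, and two cases remain.
\begin{itemize}
\item If $J$ does not divide $r$, the angle between $\xi^r$ and $1$ is at least $h$. So $|\upsilon|\ge\sin h$, whereas \eqref{force} gives $2|G/\rho-1|=h-4\varepsilon h+O(h^{3/2})\le\sin h$. The Cauchy--Schwarz inequality proves the claim.
\item If $r$ is a nonzero multiple of $J$, then $\upsilon$ is real and $|\upsilon|\ge1-e^{-2\pi\varepsilon h}\ge\varepsilon h$. Only the real part of \eqref{force} contributes, and it is $o(\varepsilon h)$.
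\end{itemize}
Let $\varphi$ be the largest convex function with $\varphi(Z_s)\le\frac\rho2|Z_s|^2$ for $1\le s\le S_0$. It is nonnegative and polyhedral. By \eqref{interp}, equality holds at each $Z_s$, and $Z_sG(t)\in\partial\varphi(Z_s)$. Its Moreau envelope
\[
\Phi(d)=\min_Z\Big\{\varphi(Z)+\frac K2|d-Z|^2\Big\}
\]
is convex, nonnegative and $K$-smooth. Moreover $\nabla\Phi(d)=K(d-Z_s)$ whenever $K(d-Z_s)\in\partial\varphi(Z_s)$. Hence \eqref{ansatz} also solves the flow equation for the fixed function $V=\Phi(b_2-b_1)$.

\medskip\noindent\textbf{(III) Starting from rest.}
The scheme starts with $y^1(0)=X_0$, so it has to be launched onto the spiral. During epoch~1, add to $V$ a linear term $\ip{\mathsf f}{(b_1,b_2)}$. It adds the constant drift $v=(\mathsf f_1,\mathsf f_1-2\mathsf f_2)$ to $d=(d_1,d_3)$, and every $v\in\C^2$ arises in this way. So $\dot d=v+R(d)$, where the field $R$ is $O(K)$-Lipschitz.

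Let $\bar d^1$ and $d^2(0)$ be the values prescribed by \eqref{ansatz}. Start from $d_0=0$ and $d=\bar d^1+x$. The first snapshot equals $\bar d^1$, and epoch~2 starts at $d^2(0)$, exactly when
\[
x+\frac v2=-\int_0^1(1-t)R(d(t))\,dt,\qquad \theta x+v=d^2(0)-\bar d^1-\int_0^1R(d(t))\,dt .
\]
The left sides form a linear map of $(x,v)$ with inverse of norm $O(1)$. The right sides are $O(K)$-Lipschitz in $(x,v)$. They are $O(1)$ at $(0,0)$, because \eqref{ansatz} and \eqref{ck} give $R(\bar d^1)=O(h)$ and $d^s(t)-\bar d^1=O(s)$. The contraction principle yields a solution with $x,v,\mathsf f=O(1)$.

It remains to switch off the linear term by a convex function. Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(t)=\min\{t,1\}$ for $t\ge0$. Let $(b_1^0,b_2^0)$ be the starting values just found, start $b_0$ at $0$, and define
\[
V=\Phi(b_2-b_1)+\psi\Big(\ip{\mathsf f}{(b_1-b_1^0,\,b_2-b_2^0)}+Ab_0+\tfrac54A^2\Big),
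\]
where $A$ is a large constant. Consider the trajectory obtained by setting $\psi'=1$ in epoch~1 and $\psi'=0$ afterwards. Its modes $d_1,d_3$ follow \eqref{ansatz} from epoch~2 on. The variables $d_0$ and $b_0$ receive constant drifts $O(1)$ and $-A$ in epoch~1, and otherwise feel only the curvature $\varsigma$. Since $\theta S_0=o(1)$, Lemma~\ref{lem:flat} gives, in epoch $s$ with $2\le s\le S_0$,
\[
d_0=O(s),\qquad b_0=-\big(s-\tfrac12\big)(1+o(1))A .
\]
In epoch~1 we have $b_0\ge-A$, so the argument of $\psi$ is at least $A^2/4-O(1)$. In epoch $s\ge2$ it is at most $O(s)-(\frac18-o(1))sA^2$. These $O(\cdot)$ terms do not depend on $A$. For large $A$ the argument is therefore at least $1$ in epoch~1 and negative afterwards. By uniqueness of the flow, this trajectory is the solution of \eqref{limit} up to epoch $S_0$. Its norm is $O(1/h+S_0)=O(S_0)$.

Finally, at $X_0$ both $b_2-b_1-Z_1$ and $b_3-b_2$ are $O(h^{-1/2})$, and $\norm{X_0}=O(1/h)$. Thus $U(X_0)\le\frac\rho2|Z_1|^2+\frac54A^2+o(1)=O(1)$.
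\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\textbf{(I) The finite sum.}
Let $N=n/2$. The variables are $b_0,b_1,b_2$ and $z_i,z_i'\in\C$ for $i\le N$. Every support contains $b_0,b_1,b_2$. In addition, $T_i$ contains $z_i$ and $z_i'$, and $T_{N+i}$ contains $z_i'$. Put
\[
\ell_i=\frac{z_i+z_i'}{\sqrt2},\qquad w_i=\frac{z_i-z_i'}{\sqrt2},\qquad b_3=\frac1{\sqrt N}\sum_i\ell_i,
\]
and, with $V$ from Lemma~\ref{lem:spiral},
\[
f_i=V+\frac{nK}2\Big|\ell_i-\frac{b_2}{\sqrt N}\Big|^2+\frac\varsigma2\ip{x}{D_ix},\qquad
f_{N+i}=V+\frac\varsigma2\ip{x}{D_{N+i}x}.
\]
These functions are convex. Their smoothness constant is at most $O(1)+2nK+n\varsigma$, which is at most $\alpha m=L$ for small $\theta$ and large $n$. With $\ell_i^\perp=\ell_i-b_3/\sqrt N$, their average splits over orthogonal subspaces:
\begin{equation}\label{split}
f=U(b)+\frac{K+\varsigma}2\norm{\ell^\perp}^2+\frac\varsigma2\norm{w}^2 .
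\end{equation}
Start from $b=X_0$, $\ell^\perp=0$ and $w=0$. Since $f\ge0$, the initial error is $O(1)$.

\medskip\noindent\textbf{(II) The variable $b$ follows the spiral.}
In this step $\theta$ is fixed, and $C_\theta$ denotes constants independent of $n$. Let $\tilde\nabla$ be the estimator in \eqref{smig} at a point $y$ with snapshot $\tx$. Put $Y^2=1+\norm y^2+\norm\tx^2$, and let $Y_i$ be the norm of the $(z_i,z_i')$ entries of $(y,\tx)$, so that $\sum_iY_i^2\le Y^2$.

If the sample is $i$ or $N+i$, the sparse part of $\tilde\nabla$ lies on $(z_i,z_i')$ and has norm at most $C_\theta n(Y_i+Y/\sqrt n)$. The projection $\tilde\nabla_b$ onto the $b$-space, including $b_3$, has norm at most $C_\theta(\sqrt nY_i+Y)$. Averaging over the sample gives
\[
\E_i\norm{\tilde\nabla}^2\le C_\theta nY^2,\qquad \E_i\norm{\tilde\nabla_b}^2\le C_\theta Y^2 .
\]
The estimator is unbiased, $\norm{\nabla f(y)}\le C_\theta Y$, and the step is $1/m$. So each step increases $\E\norm y^2$ by at most $C_\theta\E Y^2/m$. Hence $\E Y^2\le C_\theta$ throughout the first $S_0$ epochs.

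By \eqref{split}, the $b$-part of \eqref{smig} is the Euler discretization of \eqref{limit} plus martingale increments. Over these epochs the increments have total variance at most $C_\theta/n$. Since $\nabla U$ is Lipschitz, Gr\"onwall's inequality shows that the $b$-parts of the iterates and snapshots are within $C_\theta/\sqrt n$, in $L^2$, of the trajectory of Lemma~\ref{lem:spiral}.

\medskip\noindent\textbf{(III) Noise enters $w$.}
By \eqref{split}, each inner step maps the $w$-part of $y$ to $(1-\varsigma/m)w+\zeta$, where $\zeta=-(\tilde\nabla_w-\varsigma w)/m$ is a martingale increment. In particular $\E w=0$ at all times. If the sample is $N+i$, the $w_i$ entry of $\tilde\nabla$ is $-\frac n4B_i$, where
\[
B_i=K\Big(\ell_i-\frac{b_2}{\sqrt N}\Big)(\tx)+\varsigma\,(\ell_i-w_i)(y).
\]
The Cauchy--Schwarz and Jensen inequalities give
\[
\E\norm{\tilde\nabla_w}^2\ge\frac n{16}\sum_i\E|B_i|^2\ge\frac n{16}\Big|K\,\E(b_3-b_2)(\tx)+\varsigma\,\E b_3(y)\Big|^2 .
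\]
Consider a step in one of the epochs $2,\dots,S_0$. By Lemma~\ref{lem:spiral}, step (II) and $\varsigma S_0=o(h)$, the last modulus is at least $h/10$ for $n\ge n_0(\theta)$. Also $\E\norm{\varsigma w}^2\le C_\theta$. After enlarging $n_0$, we get $\E\norm\zeta^2\ge nh^2/(2000m^2)$. If $\mathcal T$ denotes the set of these $m(S_0-1)$ steps, then
\begin{equation}\label{heat}
\sum_{t\in\mathcal T}\E\norm{\zeta_t}^2=\Omega(S_0h^2)=\Omega(\theta^{-1/9}).
\end{equation}

\medskip\noindent\textbf{(IV) The noise becomes error.}
The recursion for $w$ is linear. So $w(\tx_s)=\sum_t\chi_{s,t}\zeta_t$, where the deterministic number $\chi_{s,t}$ is the response of snapshot $s$ to a unit change of $y$ at step $t$. Such a change leaves $(\theta X,v)=(0,1)+O(\theta)$ at the start of the next epoch. Write $\nu=\frac14+\varpi^2$. For $t\in\mathcal T$, Lemma~\ref{lem:flat} gives
\begin{equation}\label{resp}
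\theta\chi_{s,t}=\chi(\theta s)+O(\theta^{2/9}e^{C\theta s}),\qquad \chi(x)=e^{-x/2}\frac{\sin\varpi x}{\varpi}.
\end{equation}
The increments $\zeta_t$ are orthogonal in $L^2$, so \eqref{split} implies
\begin{equation}\label{low}
\E\gap(\tx_s)\ge\frac\nu2\sum_{t\in\mathcal T}(\theta\chi_{s,t})^2\,\E\norm{\zeta_t}^2 .
\end{equation}

The final instance is a direct sum on disjoint coordinates, in which the parts evolve separately under the same samples. Take two copies of the construction, with $\varpi=\sqrt{\alpha'}$ and $\varpi=\sqrt{2\alpha'}$. Let the constant $C_1>0$ bound their total initial error. Add one coordinate $x'$, add $\frac\sigma2x'^2$ to every component, and start $x'$ with error $4C_1$. The sum is $\sigma$-strongly convex because $\nu\ge\alpha'$, and $\gap(x_0)\le5C_1$.

The coordinate $x'$ evolves without noise. By Lemma~\ref{lem:flat}, there is a constant $T_0\in(0,1]$ such that its error stays above $3C_1$ while $\theta s\le T_0$. This proves (ii) for those $s$.

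For integers $k\ge1$ and $l\ge0$ we have $|\sqrt2k-l|\ge1/(\sqrt2k+l)$. Hence $|\sin x|+|\sin\sqrt2x|=\Omega(1/x)$ for $x\ge T_0\sqrt{\alpha'}$. So whenever $\theta s\ge T_0$, one of the copies has $|\chi(\theta s)|=\Omega(e^{-\theta s/2}/(\theta s))$. If also $\theta s\le c\log(1/\theta)$ with $c$ small, the error term in \eqref{resp} is of lower order. Then \eqref{heat} and \eqref{low} give
\[
\E\gap(\tx_s)=\Omega\Big(\theta^{-1/9}\frac{e^{-\theta s}}{(\theta s)^2}\Big).
\]
This proves (i). For $c<1/9$ the right side tends to infinity uniformly in this range, which completes (ii).

For (iii), average \eqref{resp} over $s\le S$. The coefficient $\theta\chi_{s,t}$ in \eqref{low} is replaced by $\frac1T\int_0^T\chi+o(1)$. Since $\ddot\chi+\dot\chi+\nu\chi=0$, we have $\nu\int_0^T\chi=1-\gamma(T)$ with $\gamma=\chi+\dot\chi$. The function $\gamma$ solves the same equation with $\gamma(0)=1$ and $\dot\gamma(0)=0$. Its energy $\nu\gamma^2+\dot\gamma^2$ strictly decreases, so $\gamma(T)<1$. The integral is thus a positive constant, and \eqref{heat} proves (iii). \qed

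\section{Proofs for Section~\ref{sec:pos}}

\subsection{One Epoch}

Fix an epoch and condition on $\mathcal F_0$. Write $\tx$ and $\tx^+$ for the old and new snapshots, and $\E_j$ for expectation given $\mathcal F_{j-1}$. We impose
\begin{equation}\label{cons}
0<\theta\le\frac12,\qquad \eta\theta L_\tau\le1,\qquad 4\sigma\eta\max\{m,\,D_m+5\tau\}\le1 .
\end{equation}
With $H$ as in Lemma~\ref{lem:overlap}, these give $\theta H\preceq I/(18L)$, $4\sigma q_k\le1$ and $\omega^m\le8/7$.

Let $\phi_i(y)=f_i(y)-\ip{\nabla f_i(\tx)}{y}$ and $\phi=\frac1n\sum_i\phi_i$, so that $F=\phi+r$. Both $r$ and its envelope \eqref{envelope} are separable, with terms $r_k$ and $M_k$. Put
\[
y_j=\theta x_j+(1-\theta)\tx,\qquad \hat y_j=\theta\hat x_j+(1-\theta)\tx,\qquad \delta_j=\nabla\phi_{i_j}(\hat y_j).
\]
The estimator is $\delta_j+D_{i_j}\mu$. By the choice of $W_j$, the epoch ends with $\bar x=\sum_ja_jx_{j-1}$ and $\bar y=\sum_ja_jy_{j-1}$. Finally, abbreviate
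\[
R_j=\frac1{2\eta}\Big(\omega^{-1}\norm{x_{j-1}-x^*}^2-\norm{x_j-x^*}^2\Big)-\frac{5\tau}{2\eta}\norm{u_j}^2_{D^{-1}} .
\]

\begin{lemma}[Envelope Inequality]\label{lem:env}
Under \eqref{cons},
\[
M(x_{j-1})-r(x^*)+\E_j\ip{\delta_j}{x_{j-1}-x^*}\le\E_j\Big[R_j+2\norm{\delta_j}_H^2+\tfrac12\norm{e_j}^2_{H^{-1}}\Big].
\]
\end{lemma}
\begin{proof}
Drop the index $j$, write $x=x_{j-1}$, and use subscripts $k$ for coordinates. Line~\ref{l:prox} means that $-u_k/\eta-\delta_k\in\partial r_k(z_k)/p_k$ for $k\in T_i$. By strong convexity,
\begin{equation}\label{opt}
\sum_{k\in T_i}\frac1{p_k}\Big(r_k(z_k)-r_k(x_k^*)+\frac\sigma2|z_k-x_k^*|^2\Big)+\ip{\delta}{z-x^*}\le-\frac1\eta\ip{u}{z-x^*}.
\end{equation}
Let $v=P_i(z-x)$, so that $e_k=v_k-\lambda_ku_k$. Expanding $|e_k|^2$ and $\norm{x+u-x^*}^2$, and using $\lambda_k-1=5\tau p_k$, shows that the right side of \eqref{opt} equals
\[
\frac1{2\eta}\big(\norm{x-x^*}^2-\norm{x+u-x^*}^2\big)-\frac{5\tau}{2\eta}\norm u^2_{D^{-1}}+\frac12\norm e^2_{H^{-1}}-\frac12\norm v^2_{H^{-1}} .
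\]
Move the last term to the left and split its coefficient as $\frac14+\frac18+\frac18$. Since $\eta\lambda_k=p_kq_k$ and $4\sigma q_k\le1$, the three parts can be used as follows:
\begin{gather*}
r_k(z_k)+\frac{|v_k|^2}{4q_k}\ge M_k(x_k),\qquad
\frac\sigma2|z_k-x_k^*|^2+\frac{|v_k|^2}{8q_k}\ge\frac\sigma4|x_k-x_k^*|^2,\\
\ip\delta v+\frac18\norm v^2_{H^{-1}}\ge-2\norm\delta_H^2 .
\end{gather*}
The left side is therefore at least
\[
\sum_{k\in T_i}\frac1{p_k}\Big(M_k(x_k)-r_k(x_k^*)+\frac\sigma4|x_k-x_k^*|^2\Big)+\ip\delta{x-x^*}-2\norm\delta_H^2 .
\]
Each bracket is $\mathcal F_{j-1}$-measurable. So the sum has conditional mean $M(x)-r(x^*)+\frac\sigma4\norm{x-x^*}^2$. The claim follows from $\omega^{-1}=1-\eta\sigma/2$.
\end{proof}

\begin{lemma}[Snapshot Step]\label{lem:snap}
Let $\hat\phi(y)=\phi(y)+\frac1{16Ln}\sum_i\norm{\nabla\phi_i(y)}^2$. Under \eqref{cons},
\[
F(\tx^+)\le(1-\theta)r(\tx)+\sum_ja_j\big(\hat\phi(y_{j-1})+\theta M(x_{j-1})\big).
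\]
\end{lemma}
\begin{proof}
Let $v=\tx^+-\bar y$. For every $y$, smoothness and Young's inequality give
\[
\phi_i(y+v)\le\phi_i(y)+\frac1{16L}\norm{\nabla\phi_i(y)}^2+\frac{9L}2\norm{P_iv}^2 .
\]
Average over $i$, and note that $\frac92Lp_k\le1/(4\theta q_k)$. Since $\tx^+=\sum_ja_j(y_{j-1}+v)$, convexity yields
\[
F(\tx^+)\le\sum_ja_j\hat\phi(y_{j-1})+\Big(r(\tx^+)+\sum_k\frac{|[\tx^+-\bar y]_k|^2}{4\theta q_k}\Big).
\]
By line~\ref{l:snap}, the point $\tx^+$ minimizes the bracket. Compare it with $\theta z+(1-\theta)\tx$, where $z$ attains the minimum defining $M(\bar x)$. Convexity of $r$ bounds the bracket by $(1-\theta)r(\tx)+\theta M(\bar x)$. Convexity of $M$ finishes the proof.
\end{proof}

\begin{lemma}[Epoch Inequality]\label{lem:epoch}
Under \eqref{cons},
\[
\E\gap(\tx^+)\le(1-\theta)\gap(\tx)+\frac{\theta}{2\eta\Omega_m}\Big(\norm{x_0-x^*}^2-\omega^m\E\norm{x_m-x^*}^2\Big).
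\]
\end{lemma}
\begin{proof}
Write $i=i_j$. Smoothness, convexity, and \cite[Theorem~2.1.5]{nesterov} with $\nabla\phi_i(\tx)=0$ give
\begin{align*}
\phi_i(y_{j-1})&\le\phi_i(\hat y_j)+\ip{\delta_j}{y_{j-1}-\hat y_j}+\tfrac{L\theta^2}2\norm{e_j}^2,\\
\phi_i(x^*)&\ge\phi_i(\hat y_j)+\ip{\delta_j}{x^*-\hat y_j},\\
\phi_i(\tx)&\ge\phi_i(\hat y_j)+\ip{\delta_j}{\tx-\hat y_j}+\tfrac1{2L}\norm{\delta_j}^2 .
\end{align*}
Subtract $\theta$ times the second and $1-\theta\ge\frac12$ times the third from the first:
\[
\phi_i(y_{j-1})-\theta\phi_i(x^*)-(1-\theta)\phi_i(\tx)\le\theta\ip{\delta_j}{x_{j-1}-x^*}+\tfrac{L\theta^2}2\norm{e_j}^2-\tfrac1{4L}\norm{\delta_j}^2 .
\]
Take $\E_j$ and add $\theta$ times Lemma~\ref{lem:env}. Then use
\[
2\theta\norm{\delta_j}_H^2\le\frac{\norm{\delta_j}^2}{8L},\qquad
\frac{\norm{\nabla\phi_i(y_{j-1})}^2}{16L}\le\frac{\norm{\delta_j}^2}{8L}+\frac{L\theta^2}8\norm{e_j}^2,\qquad
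\frac{5L\theta^2}8\norm{e_j}^2\le\frac\theta8\norm{e_j}^2_{H^{-1}} .
\]
The terms in $\delta_j$ cancel, leaving
\[
\hat\phi(y_{j-1})+\theta M(x_{j-1})\le\theta F(x^*)+(1-\theta)\phi(\tx)+\theta\,\E_j\Big[R_j+\tfrac58\norm{e_j}^2_{H^{-1}}\Big].
\]
Multiply by $a_j$, sum over $j$ and take expectations. By Lemma~\ref{lem:overlap}, the terms in $e_j$ are absorbed by the terms in $u_j$, since $\frac58\cdot4=\frac52$. The distances telescope. Lemma~\ref{lem:snap} now gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}

The parameters satisfy \eqref{cons}, because $\eta\theta=\theta^2/(2\sigma m)\le1/L_\tau$, $4\sigma\eta m=2\theta\le1$ and $D_m+5\tau\le m$. Also $\omega^m\ge1+m\eta\sigma/2=1+\theta/4$. Let $x^{(s)}$ be the shared vector after epoch $s$, and put
\[
\Psi_s=\gap(\tx_s)+\frac{\theta(1+\theta/4)}{2\eta\Omega_m}\norm{x^{(s)}-x^*}^2 .
\]
Since $1-\theta\le(1+\theta/4)^{-1}$, Lemma~\ref{lem:epoch} gives $\E\Psi_s\le(1+\theta/4)^{-1}\E\Psi_{s-1}$. From $\Omega_m\ge m$ and strong convexity,
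\[
\Psi_0\le\gap(x_0)+\tfrac98\sigma\norm{x_0-x^*}^2\le4\gap(x_0).
\]
Each epoch uses $n+2m$ oracle calls, which gives the complexity. \qed

\subsection{Proofs of Theorem~\ref{thm:nsc} and Corollary~\ref{cor}}

We apply Lemma~\ref{lem:epoch} with $\sigma=0$, so that $\Omega_m=m$. The schedule \eqref{sched} satisfies \eqref{cons}, because $m\eta_s\le A_{s-1}$ and $\eta_s\theta_s=m\eta_s^2/A_s\le1/L_\tau$. Multiplying the lemma by $A_s$ shows that
\[
\E\Big[A_s\gap(\tx_s)+\tfrac12\norm{x^{(s)}-x^*}^2\Big]
\]
does not increase with $s$. This is the first claim of Theorem~\ref{thm:nsc}.

The numbers $B_s=L_\tau A_s/m$ obey $B_s=B_{s-1}+\min\{B_{s-1},\sqrt{B_{s-1}}\}$. They double until they reach $1$, and afterwards $\sqrt{B_s}$ grows by at least $1/3$ per epoch. For $A_0=1/L_\tau$ we have $B_0=1/n$ and $\E\gap(\tx_S)\le C_0/(nB_S)$. So $O\big(\log\min\{n,C_0/\epsilon\}+\sqrt{C_0/(n\epsilon)}\big)$ epochs suffice, each using $3n$ calls.

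For the corollary, strong convexity of $F$ and $A_0=1/\sigma$ give $\E\gap(\tx_S)\le2A_0\gap(x_0)/A_S$. Each epoch increases $A_s$ by at least $A_0\min\{1,\sqrt{n\sigma/L_\tau}\}$. Hence $A_S\ge8A_0$ after $O\big(1+\sqrt{L_\tau/(n\sigma)}\big)$ epochs. \qed

\end{document}
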